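# Exchangeable random partitions with rational prediction rules

Claude

*Autonomous unpublished manuscript*

**Summary.** The prediction rule of an exchangeable random partition of the positive integers gives the probabilities that the next integer joins each of $k$ existing classes, or starts a new one. Suppose that all finite patterns of class sizes have positive probability, and that for large $k$ the rule is a rational function of the class sizes, of degree bounded in $k$. It is shown that for large $k$, up to a polynomial factor of bounded degree, the sampling formula has one of exactly three forms. Two are represented by the Ewens–Pitman formula and by Gnedin's model. The third, which appears to be new, is derived from Brownian excursions. For partitions of positive index whose class frequencies are all positive, the possible laws are found explicitly.

*Mathematics Subject Classification:* 60G09, 60C05, 39A14

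## 1 Introduction

Let $\Pi$ be an exchangeable random partition of $\mathbb N=\{1,2,\ldots\}$, and $\Pi_n$ its restriction to $\{1,\ldots,n\}$. For $\mathbf n=(n_1,\ldots,n_k)\in\mathbb N^k$ with sum $n$, let $p(\mathbf n)$ be the probability that $\Pi_n$ equals a given partition with these class sizes. The symmetric function $p$ is the *exchangeable probability function* (EPF) of $\Pi$. It satisfies

$$p(\mathbf n)=\sum_{j=1}^{k+1}p(\mathbf n^{j+}),\tag{1}$$

where $\mathbf n^{j+}$ has $n_j$ increased by one if $j\le k$, and $\mathbf n^{(k+1)+}=(\mathbf n,1)$. The ratios $p(\mathbf n^{j+})/p(\mathbf n)$ form the *prediction rule* of $\Pi$.

Let $P_1,P_2,\ldots$ be the frequencies of the classes in order of appearance. Pitman [10, Corollaries 7 and 8] showed that

$$p(\mathbf n)=\int_{[0,1]^k}\prod_{i=1}^k x_i^{n_i-1}\,G_k(dx)\tag{2}$$

for a finite measure $G_k$ that has a density relative to the law of $(P_1,\ldots,P_k)$. The example which guided that work is the two-parameter family $\mathbb P_{\alpha,\theta}$. For $0\le\alpha<1$ and $\theta>-\alpha$, its probabilities of joining class $j$ and of starting a new class are

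$$\frac{n_j-\alpha}{n+\theta}\qquad\text{and}\qquad\frac{\theta+k\alpha}{n+\theta}.\tag{3}$$

The family owes much of its use in species sampling and Bayesian statistics to this closed form; see [2]. Such forms are rare. Gnedin [3] found another,

$$\frac{(n_j+1)(n-k+\gamma)}{n^2+\gamma n+\zeta}\qquad\text{and}\qquad\frac{k^2-\gamma k+\zeta}{n^2+\gamma n+\zeta},\tag{4}$$

which produces a finite random number of classes.

Write $[x]_m=x(x+1)\cdots(x+m-1)$ and

$$w_\alpha(\mathbf n)=\prod_{i=1}^k[1-\alpha]_{n_i-1}.$$

Both examples are *Gibbs partitions*, meaning that $p(\mathbf n)/w_\alpha(\mathbf n)$ depends only on $n$ and $k$.

Several characterizations of these models are known. Zabell [14] and Lee, Quintana, Müller and Trippa [7] restrict how the chance of joining one class may depend on the others. Kerov [6] and Gnedin and Pitman [5] start from an EPF that factorizes over the classes. These hypotheses exclude, for instance, a rule involving $\sum n_i^2$. Nor do they determine which Gibbs partitions have a closed form. This leaves the following questions.

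**Question 1** *Which exchangeable partitions have a prediction rule that is a rational function of the class sizes?*

**Question 2** *What are the laws of their frequencies?*

Section 2 answers Question 1 for strictly positive EPFs when the degree of the rule is bounded in $k$, as it is in (3) and (4). No factorization is assumed, and the coefficients may depend on $k$ in any way. Question 2 is answered for those of the resulting partitions that have index $\alpha>0$ and all $P_i>0$. Section 3 reduces the problem to a recursion for functions of one variable. Section 4 solves the recursion by following the zeros and poles of these functions as $k$ increases. Section 5 constructs the Brownian family and identifies the laws.

## 2 Results

**Definition 3** *Suppose that $p(\mathbf n)>0$ for all $\mathbf n$. Say that $\Pi$ has a **rational prediction rule** if there is a $d$ with the following property. For all sufficiently large $k$ and $1\le j\le k+1$, the function $p(\mathbf n^{j+})/p(\mathbf n)$ on $\mathbb N^k$ is a quotient of real polynomials of total degree at most $d$, whose denominator has no zero in $\mathbb N^k$.*

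The main result is proved in Sects. 3 and 4, apart from the example of type (III), which is Proposition 6.

**Theorem 4** *An exchangeable partition with strictly positive EPF has a rational prediction rule iff, for all sufficiently large $k$ and all $\mathbf n\in\mathbb N^k$,*

$$p(\mathbf n)=Q_k(\mathbf n)\,V(n,k)\,w_\alpha(\mathbf n),\tag{5}$$

*where the $Q_k$ are real symmetric polynomials of degree bounded in $k$, and the index $\alpha$ and the function $V$ are of one of the following types:*

$$\begin{aligned}
&\text{(I)}&&0\le\alpha<1,&&V(n,k)=\frac1{\Gamma(n+\theta)};\\
&\text{(II)}&&\alpha=-1,&&V(n,k)=\frac{\Gamma(n-k+c)}{\Gamma(n+a)\Gamma(n+b)};\\
&\text{(III)}&&\alpha=\tfrac12,&&V(n,k)=\frac{4^n\,\Gamma(n-k+c)}{\Gamma(2n-k+h)}.
\end{aligned}$$

*Here $\theta,c>0$ and $h\in\mathbb N$, while $a,b$ are real or complex conjugate and have positive real parts. Each type occurs, and no partition has two types.*

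Rule (3) is of type (I). Rule (4) is of type (II) when $\gamma>0$ and $k^2-\gamma k+\zeta>0$ for all $k\in\mathbb N$. Nothing is asserted for small $k$, since mixing in a partition with boundedly many classes does not affect Definition 3.

For $0<\alpha<1$, let $K_n$ be the number of classes of $\Pi_n$. Under $\mathbb P_{\alpha,0}$ the limit $S=\lim K_n/n^\alpha$ exists, is positive, and is a function of the ranked frequencies [12, Sect. 3.3]. Put $X_l=\sum_iP_i^l$.

**Theorem 5** *Let $\Pi$ be exchangeable with all $P_i>0$ a.s., and let $0<\alpha<1$.*

(i) *$\Pi$ is of type* (I) *with index $\alpha$ iff its law has a density relative to $\mathbb P_{\alpha,0}$ of the form*

$$S^\beta F(S^{1/\alpha},X_2,\ldots,X_m).\tag{6}$$

(ii) *$\Pi$ is of type* (III) *iff its law has a density relative to $\mathbb P_{1/2,0}$ of the form*

$$e^{S^2/4}S^\beta F(S^2,X_2,\ldots,X_m).\tag{7}$$

*In both cases $\beta$ is a real number and $F$ is a real polynomial in finitely many variables.*

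Under $\mathbb P_{1/2,0}$ the ranked frequencies are distributed as the lengths of the excursions of Brownian motion on $[0,1]$. The variable $S$ is a multiple of the local time at zero, with density $\pi^{-1/2}e^{-x^2/4}$ on $(0,\infty)$. So (7) replaces the Gaussian law of the local time by a power law. Here is an explicit example.

**Proposition 6** *Let $0<c<1/2$. Write $t=2n-k$ and $u=n-k+c$, and put*

$$Q(\mathbf n)=(t-1)t(t+1)(t+2)-4u(u+1)\Big(4\sum_i n_i^2-k\Big)-2u(t+2)(k-1-2c).$$

*Then the formula*

$$p(\mathbf n)=\frac{\Gamma(k-1-2c)}{\Gamma(1-2c)}\;\frac{4^{n-k}[c]_{n-k}}{(2n-k+2)!}\;Q(\mathbf n)\,w_{1/2}(\mathbf n),\qquad k\ge1,\tag{8}$$

*defines a strictly positive EPF of type* (III). *The corresponding law has density proportional to $e^{S^2/4}S^{-2c-1}(1-X_2)$ relative to $\mathbb P_{1/2,0}$.*

Pitman [11] computed the EPF of the Brownian partition given its local time, in terms of Hermite functions. The mixing measure used here is infinite, and it is the factor $1-X_2$ that makes it finite. In fact no Gibbs partition is of type (III), as is shown at the end of Sect. 5.

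The bound on the degree cannot be dropped. Mix the laws $\mathbb P_{\alpha,\theta+j}$, $j\ge0$, with weights proportional to $\Gamma(a+j)\Gamma(b+j)/(j!\,\Gamma(\theta+j+1))$, where $a,b>0$ and $a+b<\theta+1$. Gauss' summation formula gives

$$\frac{p(n)}{[1-\alpha]_{n-1}}\ \propto\ \frac{\Gamma(n+\theta-a-b)}{\Gamma(n+\theta-a)\Gamma(n+\theta-b)}.$$

By (1), the rule of this Gibbs partition is a rational function of degree $O(k)$. For generic $a$ and $b$ it has none of the three types.

The proofs borrow some ideas from elsewhere. Proposition 8 is related to the Ore–Sato description of hypergeometric terms [1], though it is proved directly. The factorization in Lemma 9 is modelled on the Gosper–Petkovšek normal form [8]. A triangular action on symmetric functions, like (14) below, was used by Petrov [9] to construct diffusions. Gnedin [4] considers when a rational rule for sampling with two outcomes splits into linear factors.

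## 3 Reduction to one variable

Suppose that $\Pi$ has a rational prediction rule for $k\ge k_0$, and take $k_0\ge2d+6$. Write $\mathbf s=(s_1,\ldots,s_k)\in\mathbb C^k$ and $s=s_1+\cdots+s_k$, and let $e_j$ be the unit vectors. Let $r_j(\mathbf s)$ be the rational function for joining class $j$, and $r_0(\mathbf s)$ the one for a new class.

A *factor* of a rational function means an irreducible factor over $\mathbb C$ of its numerator or denominator in lowest terms. Two elementary facts are used repeatedly. A polynomial identity on $\mathbb N^k$ holds on $\mathbb C^k$. A rational function invariant under translation by a vector is invariant under translation by all its multiples.

Call a polynomial *essential* if it is irreducible, symmetric, and not a function of $s$ alone.

**Lemma 7** (i) *If a nonzero rational function of degree at most $d$ is symmetric in $l\ge d+5$ of its variables, then so is each of its factors.*

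(ii) *If $F$ is essential and $F(\mathbf s+v)$ is symmetric, then all coordinates of $v$ are equal.*

*Proof.* (i) The alternating group on the $l$ variables permutes the factors of the numerator, up to scalars, and likewise those of the denominator. It is simple, has order greater than $d!$, and has no nontrivial character. So it fixes every factor. Each monomial of a factor omits two of the $l$ variables, so odd permutations also fix the factor.

(ii) If $v_i\ne v_j$, then $F$ is invariant under translation by $e_i-e_j$. By symmetry it is a function of $s$. □

**Proposition 8** *There are constants $\alpha<1$ and $z>0$ such that, for $k\ge k_0$,*

$$r_j(\mathbf s)=(s_j-\alpha)A_k(s)\frac{R_k(\mathbf s+e_j)}{R_k(\mathbf s)},\qquad r_0(\mathbf s)=B_k(s)\frac{R_{k+1}(\mathbf s,1)}{R_k(\mathbf s)}.\tag{9}$$

*Here $R_k$ has degree at most $d$ and is a product, possibly empty, of essential polynomials. The functions $A_k,B_k$ are nonzero and rational of degree at most $2d$, and $A_k$ is real. Moreover $A_k(s)\sim z/s$ as $s\to\infty$, and*

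$$A_{k+1}(s+1)B_k(s)=A_k(s)B_k(s+1).\tag{10}$$

*Proof.* **The rule for fixed $k$.** Computing $p(\mathbf n+e_1+e_2)$ in two ways gives

$$\frac{r_1(\mathbf s+e_2)}{r_1(\mathbf s)}=\frac{r_2(\mathbf s+e_1)}{r_2(\mathbf s)}.\tag{11}$$

By Lemma 7, each factor of $r_1$ is symmetric in $s_2,\ldots,s_k$. Those invariant under translation by $e_3-e_4$ are therefore polynomials in $s_1$ and $s$. Write $r_1=\varphi(s_1,s)\psi_1(\mathbf s)$, where $\psi_1$ collects the other factors. By symmetry $r_j=\varphi(s_j,s)\psi_j(\mathbf s)$.

Translation preserves the two kinds of factor, so (11) holds separately for the $\varphi$ and $\psi$ parts, up to a constant. The constant is 1, because each quotient tends to 1 along a generic ray.

For the first part, (11) says that $\varphi(s_1,s)/\varphi(s_2,s)$ is periodic in $s$, hence independent of $s$. So $\varphi(s_1,s)=g_k(s_1)A_k(s)$, with $g_k$ a quotient of monic polynomials.

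Let $f$ be a factor of $\psi_1$. Then $f(\mathbf s-e_2)$ is not symmetric in $s_2,\ldots,s_k$, so $f$ is not a factor of $\psi_1(\mathbf s+e_2)$. By (11), either $f(\mathbf s)$ or $f(\mathbf s-e_1)$ is a factor of $\psi_2$. That polynomial is symmetric both in the variables other than $s_1$ and in those other than $s_2$, so it is essential.

Thus $\psi_j=R'(\mathbf s+e_j)/R(\mathbf s)$, where $R,R'$ are products of integer powers of essential polynomials. By (11), $R/R'$ takes the same value at $\mathbf s+e_1$ and $\mathbf s+e_2$. It is therefore a function of $s$, and so a constant. Absorbing the constant gives

$$r_j(\mathbf s)=g_k(s_j)A_k(s)R_k(\mathbf s+e_j)/R_k(\mathbf s).$$

This decomposition is unique, so $g_k$ and $A_k$ are real. Summing over $j$,

$$\sum_{j=1}^k g_k(s_j)R_k(\mathbf s+e_j)=\frac{(1-r_0(\mathbf s))R_k(\mathbf s)}{A_k(s)}.\tag{12}$$

Every factor of the denominator on the right is symmetric. If $F$ were a factor of the denominator of $R_k$, then by Lemma 7(ii) the nonsymmetric polynomial $F(\mathbf s+e_1)$ would occur in the denominator of just one term on the left. This is impossible. A pole of $g_k$ is excluded in the same way. So $R_k$ and $g_k$ are polynomials, and $R_k,g_k,A_k$ have degree at most $d$.

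**Comparison of $k$ and $k+1$.** The polynomial $R_{k+1}(\mathbf s,1)$ is nonzero. By Lemma 7(i), all factors of

$$B(\mathbf s):=r_0(\mathbf s)R_k(\mathbf s)/R_{k+1}(\mathbf s,1)$$

are symmetric. Computing $p(\mathbf n+e_1,1)$ in two ways gives

$$g_{k+1}(s_1)A_{k+1}(s+1)B(\mathbf s)=g_k(s_1)A_k(s)B(\mathbf s+e_1).$$

Comparing the factors that depend on $s_1$ alone shows that $g_{k+1}=g_k=:g$. Then $B(\mathbf s+e_1)=B(\mathbf s+e_j)$ by symmetry. So $B$ is a function $B_k(s)$, and (10) holds.

**The degree $\delta$ of $g$.** By (2) and the Cauchy–Schwarz inequality, $r_1(\mathbf n)$ is nondecreasing in $n_1$. It thus has a limit in $(0,1]$ as $n_1\to\infty$. Hence $A_k(s)\sim zs^{-\delta}$ with $z>0$, and by (10) $z$ does not depend on $k$. If $\delta=0$, every $r_j$ with $j\ge1$ tends to $z$ along a generic ray in $\mathbb N^k$. This gives $kz\le1$ for all large $k$, which is false.

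Let $\pi_l=\sum_i s_i^l$. For a partition $\lambda$ with all parts at least 2, let $\pi_\lambda=\prod_i\pi_{\lambda_i}$ and let $|\lambda|$ be the sum of the parts. The empty partition is allowed. A symmetric polynomial of degree at most $2d$ has a unique expansion in the $\pi_\lambda$, with polynomials in $s$ as coefficients. Call the largest $|\lambda|$ that occurs its *weight*. In particular

$$R_k(\mathbf s)=\sum_{|\lambda|\le d}b_{k,\lambda}(s)\,\pi_\lambda(\mathbf s).\tag{13}$$

Setting $s_{k+1}=1$ replaces $\pi_l$ by $\pi_l+1$, and so preserves weight. Also

$$\pi_l(\mathbf s+e_j)=\pi_l(\mathbf s)+ls_j^{l-1}+\text{lower powers of }s_j.$$

If $\delta\ge2$, it follows that $\sum_jg(s_j)\pi_\lambda(\mathbf s+e_j)$ equals $\pi_\delta\pi_\lambda$ plus terms of smaller weight. By (12), the weight of $R_{k+1}$ would then exceed that of $R_k$ by $\delta$ for every $k$. But these weights are at most $d$. So $g(x)=x-\alpha$, and the same expansion now gives

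$$\sum_j(s_j-\alpha)\pi_\lambda(\mathbf s+e_j)=(s-k\alpha+|\lambda|)\,\pi_\lambda(\mathbf s)+\text{terms of smaller weight}.\tag{14}$$

Finally, the top homogeneous part of $R_k$ is not divisible by $s_1$, by Lemma 7(i). Choose $v\in\mathbb N^{k-1}$ such that it is nonzero at $(0,v)$. At $\mathbf n=(1,tv)$ with $t\to\infty$, the ratio $R_k(\mathbf n+e_1)/R_k(\mathbf n)$ tends to 1, and $A_k(n)$ is eventually positive. So $r_1>0$ gives $\alpha<1$. □

## 4 Proof of Theorem 4

Write $A_{k_0}(s)=z\prod(s-a_i)/\prod(s-a_j')$, and define meromorphic functions by

$$V_{k_0}(s)=z^s\frac{\prod\Gamma(s-a_i)}{\prod\Gamma(s-a_j')},\qquad V_{k+1}(s+1)=B_k(s)V_k(s).$$

By (10), $V_k(s+1)=A_k(s)V_k(s)$ for all $k\ge k_0$.

Let $\Phi_k(s)$ be the vector with entries $V_k(s)b_{k,\lambda}(s)$, $|\lambda|\le d$. The $b_{k,\lambda}$ have no common zero, since $R_k$ has only essential factors. So $\Phi_k$ and $V_k$ have the same order at every point. By (9) and (14), the identity $\sum_{j\ge0}r_j=1$ becomes

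$$\Phi_k(s)=L_k(s)\Phi_k(s+1)+U\Phi_{k+1}(s+1).\tag{15}$$

Here $U$ is a constant matrix with diagonal entries 1, and $L_k(s)$ is a polynomial matrix with diagonal entries $s-k\alpha+|\lambda|$. The off-diagonal parts of both strictly lower the weight. So $U$ is invertible, and $L_k(s)$ is invertible outside

$$\mathcal E_k=\{k\alpha-i:\ i=0,1,\ldots,d\}.$$

**Lemma 9** *There are $q\ge0$, constants $c_1,\ldots,c_q$, and polynomials $Z_k$ of bounded degree such that*

$$V_k(s)=z^sZ_k(s)\,\frac{\prod_{i=1}^q\Gamma(s-k+c_i)}{\prod_{j=1}^{q+1}\Gamma(s-t_j(k))}.\tag{16}$$

*Each sequence $t_j(k)$ stays in one class modulo $\mathbb Z$. Either it is eventually constant, or else $\alpha>0$, $t_j(k)\in\alpha\mathbb Z+\mathbb Z$ and $t_j(k)=k\alpha+O(1)$. The multisets $\{c_i\}$ and $\{t_j(k)\}$ are invariant under complex conjugation.*

*Proof.* Fix a class of $\mathbb C/\mathbb Z$ and an integer level $\ell$. For $t$ in the class, call $(t,k)$ *high* if the order of $V_k$ at $t$ exceeds $\ell$, and *low* otherwise. There are two rules.

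(a) Among $(t,k)$, $(t+1,k)$ and $(t+1,k+1)$ there is never exactly one low point, except that $(t+1,k)$ may be the only low point if $t\in\mathcal E_k$. This follows from (15).

(b) At most $2d$ values of $t$ have $(t,k)$ low and $(t+1,k+1)$ high, since each is a zero of $B_k$.

A *run* at time $k$ is a maximal interval $[a,b]$ of high points, where $a$ or $b$ may be infinite. By (a), at time $k+1$ the point $a$ is low and $a+1,\ldots,b$ are high. The point $b+1$ is low unless $b\in\mathcal E_k$.

Suppose that $b+1,\ldots,b+l$ are all high at time $k+1$. Induction with (a) shows that they were all low at time $k$, and then (b) gives $l\le2d+1$. So runs never merge, and $[a,b]$ has a successor $[a+1,b']$, possibly empty, with

$$0\le b'-b\le2d+1,\qquad b'=b\ \text{ unless } b\in\mathcal E_k.\tag{17}$$

A run at time $k+1$ that is not a successor has length at most $2d$, by (b). In particular, infinite runs are neither created nor destroyed.

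Now take all classes and levels together. The zeros of $A_k$, with multiplicity, are the points $a-1$ for the finite left ends $a$ of runs. Its poles are the finite right ends. So there are at most $2d$ finite runs at any time.

Their lengths are bounded as well. Follow a finite run from its first appearance, at time $k_1\ge k_0$, to time $k$. Its left end advances by $k-k_1$. If its right end first moves at time $k'$ and last moves at time $k''$, then by (17) it advances in all by at most

$$(k''-k')\alpha+3d+1\ \le\ k-k_1+3d+1.$$

So the length exceeds its initial value by at most $3d+1$.

Let $Z_k$ have one root for each point of each finite run. Its degree is bounded. A run $[a,\infty)$ has $a-1=k-c_i$ for a constant $c_i$. Denote the runs that are infinite only to the left by $(-\infty,t_j(k)]$. Then

$$A_k(s)=z\,\frac{Z_k(s+1)}{Z_k(s)}\,\frac{\prod_i(s-k+c_i)}{\prod_j(s-t_j(k))}.$$

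Since $A_k(s)\sim z/s$, there is one more $t_j$ than there are $c_i$. The quotient of the two sides of (16) has period 1, and by Stirling's formula it is asymptotic to a multiple of a power of $s$. So it is a constant, which is absorbed in $Z_k$.

If $t_j$ moves infinitely often, (17) forces $\alpha>0$ and $t_j(k)\in\alpha\mathbb Z+\mathbb Z$. Comparison with the preceding and following moves then gives $k\alpha-d\le t_j(k)\le k\alpha+2d+1$ for large $k$. Lastly, the orders of $V_k$ vanish far to the right and are thus determined by the real function $A_k$. This gives the invariance under conjugation. □

Let $q'$ be the number of sequences $t_j$ that are not eventually constant. Below, convergence of functions on $\mathbb C$ means convergence in planar measure on bounded sets.

**Lemma 10** *If rational functions $f_k$ of bounded degree converge to a nonzero rational function $f$, then*

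$$\sum_t\chi(t)\operatorname{ord}_tf_k\ \longrightarrow\ \sum_t\chi(t)\operatorname{ord}_tf$$

*for every continuous $\chi$ with compact support in $\mathbb C$.*

*Proof.* It suffices to consider a subsequence along which convergence holds almost everywhere and the zeros and poles converge on the Riemann sphere. Write each linear factor as $s-t$ if its root $t$ stays bounded, and as $1-s/t$ otherwise. The quotient of these factors converges to a nonzero rational function with the limiting zeros and poles. The remaining constant must converge to a nonzero limit, so that function is a multiple of $f$. □

**Lemma 11** *The constant $z$ equals 1, and one of the following holds:*

(i) *$q=q'=0$;*

(ii) *$\alpha=-1$, $q=1$ and $q'=0$;*

(iii) *$\alpha=1/2$, $q=1$ and $q'=2$, with one of $t_1(k),t_2(k)$ in $\mathbb Z$ and the other in $\mathbb Z+\frac12$.*

*Proof.* By (15) the weight of $R_k$ is nonincreasing, so it eventually has a constant value $m$. From then on, each entry $W_k$ of $\Phi_k$ with $|\lambda|=m$ satisfies

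$$W_k(s)=(s+m-k\alpha)W_k(s+1)+W_{k+1}(s+1).\tag{18}$$

An entry that vanishes identically for one $k$ does so for all later $k$. So $\lambda$ can be chosen with $W_k\not\equiv0$ for all large $k$. Put $Y_k=Z_kb_{k,\lambda}$, a polynomial of bounded degree. Division of (18) by $W_k(s)$ gives $x_k+y_k=1$, where

$$x_k(s)=z(s+m-k\alpha)\frac{Y_k(s+1)}{Y_k(s)}\,\frac{\prod_i(s-k+c_i)}{\prod_j(s-t_j(k))},\tag{19}$$

$$y_k(s)=z\,\frac{Y_{k+1}(s+1)}{Y_k(s)}\prod_j\frac{\Gamma(s-t_j(k))}{\Gamma(s+1-t_j(k+1))}.\tag{20}$$

This identity will be examined on three scales.

**Fixed $k$, large $s$.** Put

$$\gamma_k=\sum_i(k-c_i)-\sum_jt_j(k)-\deg Y_k=(q-q'\alpha)k+O(1).$$

Then

$$x_k(s)=z\Big(1-\frac{\gamma_k+k\alpha-m}{s}+O(s^{-2})\Big),$$

while $y_k(s)$ is asymptotic to a nonzero multiple of $s^{\gamma_k-\gamma_{k+1}-1}$.

If $z\ne1$, then $\gamma_{k+1}=\gamma_k-1$, so $q+1=q'\alpha$. This is impossible, as $q'\le q+1$ and $\alpha<1$. Hence $z=1$. It follows that $\gamma_{k+1}-\gamma_k$ is a nonnegative integer, and is positive only if $\gamma_k+k\alpha=m$. For $\alpha\ge0$ this happens at most once, so $q=q'\alpha$.

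Recall that $q'=0$ if $\alpha\le0$. So $q=0$ implies (i). If $q\ge1$, then either

$$\alpha<0,\quad q'=0,\qquad\text{or}\qquad\alpha=\frac q{q+1},\quad q'=q+1.\tag{21}$$

Assume $q\ge1$ from now on.

**The scale $s=k\sigma$.** Since $\deg Y_k$ is bounded, $Y_k(k\sigma+1)/Y_k(k\sigma)\to1$. So $x_k(k\sigma)$ converges to

$$x(\sigma)=(\sigma-\alpha)^{1-q'}(\sigma-1)^q\,\sigma^{q'-q-1},$$

and $y_k(k\sigma)$ converges to the nonzero function $1-x(\sigma)$.

This limit has no zero in $\mathbb C\setminus\{0,\alpha\}$. For suppose $\sigma_0$ is one. Take $\chi$ with $\chi(\sigma_0)=1$, whose support avoids $0$, $\alpha$, and the other zeros and poles. Let $\Psi_k$ be the sum of $\chi(t/k)$ over the roots $t$ of $Y_k$. The zeros and poles of the last product in (20) lie within $O(1)$ of $0$ or $k\alpha$. So Lemma 10 and the uniform continuity of $\chi$ give

$$\Psi_{k+1}-\Psi_k\ \longrightarrow\ \operatorname{ord}_{\sigma_0}(1-x)\ \ge1.$$

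But $\Psi_k$ is bounded, a contradiction.

In the first case of (21), the numerator of $1-x$ is $\sigma^{q+1}-(\sigma-\alpha)(\sigma-1)^q$. It vanishes at neither $0$ nor $\alpha$, so it has no zero and is constant. Its derivative at 1 is $q+1$ if $q\ge2$, and $1+\alpha$ if $q=1$. This gives (ii).

In the second case $x=((\sigma-1)/(\sigma-\alpha))^q$. The inner function maps $0,\alpha,\infty$ to $1/\alpha,\infty,1$. A $q$th root of unity other than 1 would therefore give a forbidden zero of $1-x$. So $q=1$, $q'=2$ and $\alpha=1/2$.

**The scale $s=k/2+w$.** In this last case $t_1(k),t_2(k)\in\frac12\mathbb Z$. Suppose they lie in the same class modulo $\mathbb Z$. Let $k\to\infty$ through even integers, with $i$ fixed. In (19), the factor $s-k-i+c_1$ makes $x_{k+i}(k/2+w)$ tend to infinity in measure. Hence

$$\frac{W_{k+i+1}(s+1)}{W_{k+i}(s+1)}=\Big(w+m-\frac i2\Big)\Big(\frac1{x_{k+i}(s)}-1\Big)\ \longrightarrow\ -\Big(w+m-\frac i2\Big).$$

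For fixed $M$, it follows that

$$\frac{W_{k+2M}(s+1)}{W_k(s+1)}\ \longrightarrow\ \prod_{i=0}^{2M-1}\Big(w+m-\frac i2\Big).$$

The limit has $M$ zeros in each of $\mathbb Z$ and $\mathbb Z+\frac12$. For bounded $w$, the gamma factors on the left contribute zeros only in the common class of $t_1$ and $t_2$. By Lemma 10, the $M$ zeros in the other class must come from roots of $Y_{k+2M}$. This is impossible once $M>\sup_k\deg Y_k$. So (iii) holds. □

Regard the right side of (5) as a meromorphic function of $\mathbf s$, by writing $[1-\alpha]_{s_i-1}=\Gamma(s_i-\alpha)/\Gamma(1-\alpha)$.

**Lemma 12** *Suppose that for each large $k$, formula* (5) *holds when all the $n_i$ are large. Let $V$ be as in* (II) *or* (III), *except that $c$ is any real number. Then the right side of* (5) *can be rewritten in the same form with $c>0$. When all $\operatorname{Re}s_i\ge1$, it equals*

$$f_k(\mathbf s)=\int_{(0,1]^k}\prod_ix_i^{s_i-1}\,G_k(dx).$$

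*Proof.* By Carlson's theorem, a holomorphic function of polynomial growth in a right half-plane is determined by its values at the large integers. Apply this in each variable in turn, using (2) and Stirling's formula. By analytic continuation, the right side of (5) equals the bounded function $f_k$ where all $\operatorname{Re}s_i>1$.

If $c\le0$, the pole of $\Gamma(s-k+c)$ forces $Q_k$ to vanish wherever $s=k-c$ and all $\operatorname{Re}s_i\ge1$. So $s-k+c$ divides $Q_k$. Moving this factor into the gamma function raises $c$ by one. Repeat until $c>0$. Both sides are then continuous up to $\operatorname{Re}s_i=1$. □

*Completion of the proof of Theorem 4.* Put

$$H(\mathbf s)=R_k(\mathbf s)V_k(s)\prod_i\Gamma(s_i-\alpha).$$

Then $H(\mathbf s+e_j)=r_j(\mathbf s)H(\mathbf s)$, and $r_j$ is holomorphic and nonzero near every point of $\mathbb N^k$. Since $H$ is holomorphic and nonzero near some point of $\mathbb N^k$, it is so near all of them. It follows that $p$ is a constant multiple of $H$ on $\mathbb N^k$.

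Insert (16) and Lemma 11. The argument of a gamma function in the denominator can be increased by a bounded integer, at the cost of a polynomial factor of bounded degree. So cases (i) and (ii) give the functions $V$ of types (I) and (II). In case (iii), for a fixed large $h$, the denominator can be replaced by

$$\Gamma\Big(s-\frac k2+\frac h2\Big)\,\Gamma\Big(s-\frac k2+\frac{h+1}2\Big),$$

and the duplication formula gives type (III). Lemma 9 gives the reality conditions, and Lemma 12 gives $c>0$.

It remains to see that $\alpha\ge0$ in type (I). Along a generic ray in $\mathbb N^k$, Euler's identity for the top homogeneous part of $Q_k$ gives

$$\sum_{j=1}^kr_j(\mathbf n)=\frac{n-k\alpha+\deg Q_k+o(1)}{n+\theta}.$$

This is at most 1, so $k\alpha\ge-\theta$ for all large $k$. Hence $\alpha\ge0$.

Conversely, assume (5). In each type, the quotients $V(n+1,k)/V(n,k)$ and $V(n+1,k+1)/V(n,k)$ are rational in $n$ of degree at most 2, with no pole for $n\ge k$. Also $Q_k$ has no zero in $\mathbb N^k$, because $p>0$. So the prediction rule is rational.

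Finally, the rule determines $\alpha$ and $A_k$. In the three types, $kA_k(k\sigma)$ converges respectively to

$$\frac1\sigma,\qquad\frac{\sigma-1}{\sigma^2},\qquad\frac{\sigma-1}{(\sigma-1/2)^2}.$$

So the types are disjoint. They all occur, by (3), (4) and Proposition 6. □

## 5 Stable and Brownian partitions

Let $0<\alpha<1$. By [12, Theorem 3.8], for $\theta>-\alpha$ the law $\mathbb P_{\alpha,\theta}$ has density $S^{\theta/\alpha}\,\Gamma(\theta+1)/\Gamma(\theta/\alpha+1)$ relative to $\mathbb P_{\alpha,0}$. Let $C_{\mathbf n}$ be the event that $\Pi_n$ is a given partition with class sizes $\mathbf n$. Together with (3), this gives

$$\mathbb E_{\alpha,0}[S^\beta;C_{\mathbf n}]=v_\beta(n,k)\,w_\alpha(\mathbf n),\qquad v_\beta(n,k)=\frac{\alpha^{k-1}\Gamma(\beta+k)}{\Gamma(n+\alpha\beta)},\tag{22}$$

for $\beta>-1$. The Mellin transform of a positive measure converges up to its first real singularity [13, Ch. II, Theorem 5b]. So (22) holds for $\beta>-k$.

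Take $\alpha=1/2$ and expand $e^{S^2/4}$ in its power series. By (22),

$$\mathbb E_{1/2,0}[e^{S^2/4}S^\beta;C_{\mathbf n}]=v_\beta(n,k)\,w_{1/2}(\mathbf n)\;{}_2F_1\Big(\frac{\beta+k}2,\frac{\beta+k+1}2;\,n+\frac\beta2;\,1\Big).$$

Put $\beta=-2c-1$. For $k>2c+1$ and $n-k+c>0$, Gauss' formula and the duplication formula yield

$$2\sqrt\pi\;\mathbb E_{1/2,0}[e^{S^2/4}S^{-2c-1};C_{\mathbf n}]=v_c^*(n,k)\,w_{1/2}(\mathbf n),\tag{23}$$

where

$$v_c^*(n,k)=\frac{4^{n-k}\,\Gamma(k-1-2c)\,\Gamma(n-k+c)}{\Gamma(2n-k-1)}.$$

Given the ranked frequencies, $X_l$ is the probability that $l\ge2$ further integers all fall in one class, and this event is conditionally independent of $\Pi_n$. So multiplying a measure by $X_l$ changes its EPF $p$ into

$$T_lp(\mathbf n)=\sum_{j=1}^kp(\mathbf n+le_j)+p(\mathbf n,l).\tag{24}$$

Write $T_\lambda=\prod_iT_{\lambda_i}$ and $X_\lambda=\prod_iX_{\lambda_i}$.

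*Proof of Proposition 6.* Let $p^*=v_c^*w_{1/2}$. Since $0<c<1/2$, formula (23) holds for all $n\ge k\ge2$. So the measure with density $2\sqrt\pi\,e^{S^2/4}S^{-2c-1}(1-X_2)$ has finite total mass

$$p^*(1,1)=\Gamma(1-2c)\Gamma(c).$$

For $k\ge2$ it gives $C_{\mathbf n}$ the mass

$$(p^*-T_2p^*)(\mathbf n)=w_{1/2}(\mathbf n)\Big[v_c^*(n,k)-\Big(\sum_in_i^2-\frac k4\Big)v_c^*(n+2,k)-\frac12v_c^*(n+2,k+1)\Big].$$

Division by the total mass gives (8).

For $k=1$, substitution shows that

$$v_c^*(n,k)=(n-k/2)\,v_c^*(n+1,k)+v_c^*(n+1,k+1)$$

for all $n\ge k\ge1$, with $1/\Gamma(0)=0$. So $p^*$ satisfies (1), and by (24) so does $p^*-T_2p^*$. Formula (8) takes the value 1 at $\mathbf n=(1)$. Since $p(n+1)=p(n)-p(n,1)$, it is correct for $k=1$ as well. The density is positive a.s., so the EPF is strictly positive. □

*Proof of Theorem 5.* Suppose the law has density (6) or (7). By (22)–(24), $p$ is a finite linear combination of functions $T_\lambda(v_\beta w_\alpha)$, with $\alpha\beta$ in one class modulo $\mathbb Z$, or of functions $T_\lambda(v_c^*w_{1/2})$, with $c$ in one class modulo $\mathbb Z$.

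In the first case this holds for all large $k$ and gives type (I). In the second it holds when $k$ and $n-k$ are large. As all $P_i>0$, formula (2) gives $p=f_k$ on $\mathbb N^k$. So Lemma 12 gives type (III).

For the converse, fix the type, the index, and the class of $\theta$ or $c$ modulo $\mathbb Z$. Consider all expressions (5), given for large $k$ and with no sign conditions, that satisfy (1) identically. They form a vector space containing the functions just listed. By (24), the term of highest weight in $T_\lambda(vw_\alpha)/w_\alpha$ is $v(n+|\lambda|,k)\,\pi_\lambda(\mathbf n)$.

Take a member of this space that is not eventually zero. As in (18), its weight is eventually a constant $m$. For $|\lambda|=m$, the coefficient of $\pi_\lambda w_\alpha$, evaluated at $s-m$, is a solution of

$$W_{k+1}(s+1)=W_k(s)-(s-k\alpha)W_k(s+1).\tag{25}$$

We claim that, for large $k$, $W$ is a finite linear combination of the $v_\beta$, or of the $v_c^*$, with parameters in the chosen class. These functions also solve (25), so it is enough to check the claim at one large $k$.

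In type (I), $W_k$ is a polynomial of bounded degree divided by some $\Gamma(s+\theta)$. It is therefore a combination of the functions $1/\Gamma(s+\theta-j)$, with $j$ bounded, as claimed.

In type (III), for a suitable $c$, write

$$W_k(s)=\rho_k(s)\,\frac{4^s\,\Gamma(s-k+c)}{\Gamma(2s-k-1)}.$$

Here $\rho_k$ is rational of bounded degree. Its poles are real, at most $(k+1)/2$, and within $O(1)$ of $k/2$. Equation (25) becomes

$$4\rho_{k+1}(s+1)=(2s-k-1)\rho_k(s)-2(s-k+c)\rho_k(s+1).$$

For large $k$, the factor $s-k+c$ does not vanish for $s\le(k+1)/2$. So if $\rho_k$ has a pole, its leftmost pole is also the leftmost pole of $\rho_{k+1}$, and hence of all later $\rho$'s. This contradicts the location of the poles near $k/2$. Thus $\rho_k$ is a polynomial, and $W_k$ is a combination of the $v^*_{c+j}(\cdot,k)$ with $j$ bounded. This proves the claim.

Subtracting the corresponding functions $T_\lambda(vw_\alpha)$ lowers the weight. By induction, $p$ is a finite linear combination of such functions for large $k$. Let $\nu$ be the signed $\sigma$-finite measure on ranked frequencies with the matching density, which has the form (6) or (7).

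Let $J$ be the conditional probability, given the ranked frequencies, that $\Pi_{2M}$ is a specified partition into $M$ pairs. For large $M$, (22) and (23) show that $J$ is $|\nu|$-integrable. For every $\lambda$, the function $JX_\lambda$ has integral $T_\lambda p(2,\ldots,2)$ under both $\nu$ and the law of $\Pi$. Indeed, this sum involves only patterns with $k\ge M$ and $n-k\ge M$, where the two EPFs agree.

The $X_l$, $l\ge2$, are continuous and separate points on the compact space of ranked frequencies. By the Stone–Weierstrass theorem, the two measures agree after multiplication by $J$. Since all $P_i>0$, we have $J>0$ almost everywhere for both. So the measures are equal. □

To conclude, suppose a Gibbs partition were of type (III). Its index would be $1/2$, its weight would be zero, and all its frequencies would be positive by [5]. The proof above would then give a density $e^{S^2/4}S^\beta F(S^2)$, whose total mass is

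$$\pi^{-1/2}\int_0^\infty x^\beta F(x^2)\,dx.$$

This integral converges for no nonzero polynomial $F$. So the third family lies entirely outside the Gibbs class.

## References

1. Abramov, S.A., Petkovšek, M.: On the structure of multivariate hypergeometric terms. Adv. Appl. Math. **29**, 386–411 (2002)
2. De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I., Ruggiero, M.: Are Gibbs-type priors the most natural generalization of the Dirichlet process? IEEE Trans. Pattern Anal. Mach. Intell. **37**, 212–229 (2015)
3. Gnedin, A.: A species sampling model with finitely many types. Electron. Commun. Probab. **15**, 79–88 (2010)
4. Gnedin, A.: Exchangeable testing against an unknown benchmark. arXiv:2608.04838 (2026)
5. Gnedin, A., Pitman, J.: Exchangeable Gibbs partitions and Stirling triangles. J. Math. Sci. **138**, 5674–5685 (2006)
6. Kerov, S.: Coherent random allocations, and the Ewens–Pitman formula. J. Math. Sci. **138**, 5699–5710 (2006)
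7. Lee, J., Quintana, F.A., Müller, P., Trippa, L.: Defining predictive probability functions for species sampling models. Stat. Sci. **28**, 209–222 (2013)
8. Petkovšek, M.: Hypergeometric solutions of linear recurrences with polynomial coefficients. J. Symb. Comput. **14**, 243–264 (1992)
9. Petrov, L.: Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. Funct. Anal. Appl. **43**, 279–296 (2009)
10. Pitman, J.: Exchangeable and partially exchangeable random partitions. Probab. Theory Relat. Fields **102**, 145–158 (1995)
11. Pitman, J.: Poisson–Kingman partitions. In: Science and Statistics: A Festschrift for Terry Speed. IMS Lect. Notes Monogr. Ser. **40**, 1–34 (2003)
12. Pitman, J.: Combinatorial Stochastic Processes. (Lect. Notes Math. vol. 1875) Berlin: Springer 2006
13. Widder, D.V.: The Laplace Transform. Princeton: Princeton University Press 1941
14. Zabell, S.L.: The continuum of inductive methods revisited. In: Earman, J., Norton, J.D. (eds.) The Cosmos of Science, pp. 351–385. Pittsburgh: University of Pittsburgh Press 1997
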